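# A Sharp Identifiability Threshold for Scale Correction in Generic Noise-Free Hyperspectral Images with Fan-Type Bilinear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Illumination and topography multiply each pixel of a hyperspectral image by an unknown scaling factor. Sumanasekara et al. estimate these factors by perspective projection, assuming that they are independent and have a common mean. They report growing errors under strong Fan-type bilinear mixing. We determine how far this can be improved for noise-free images with $N\ge2$ pixels, $L$ bands, $K\ge3$ endmembers and an unknown positive bilinear coefficient. The results hold for almost all endmembers and abundances, and for every positive scaling field. If $NL<K(N+L)$, a continuum of different scaling fields explains the same image, so no method can correct it exactly. If $NL\ge K(N+L)$, only finitely many scenes explain the image. One pixel beyond this threshold, the scene is unique up to relabeling. In particular, $K+1$ bands are necessary, and they are sufficient once $N>K(K+1)$. Neither pure pixels nor a statistical model of the illumination is needed. These are identifiability results, and we do not give an efficient algorithm.

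**Index Terms**—Hyperspectral unmixing, scale correction, spectral variability, bilinear mixing, identifiability.

## I. Introduction

Hyperspectral Unmixing (HU) decomposes each pixel into pure material signatures, called endmembers, and their proportions, called abundances [2]. Shadows and slopes rescale the pixels, and an unmixing algorithm can mistake this rescaling for a change in composition.

Sumanasekara et al. [1] remove the scale before unmixing by projecting the pixels onto an estimated hyperplane. Their analysis uses the Linear Mixture Model (LMM) with independent scaling factors whose mean does not depend on the abundances. Some such assumption is unavoidable under the LMM. They also test the method on a scaled version of the Fan bilinear model [3], where the error increases once the nonlinearity is large.

We show that the bilinear term removes the need for any assumption on the illumination. We also find how much data this requires.

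The main contributions, for generic noise-free scenes with $K\ge3$, are:

1. A lower bound: the scaling factors are not identifiable, even locally, when $NL<K(N+L)$.
2. A matching result: the whole scene is determined up to finitely many possibilities when $NL\ge K(N+L)$, with no exceptional dimensions.
3. Global uniqueness with one further pixel. This holds even with $K+1$ bands, where no perspective projection is exact.

Table I lists the notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,L,K$ | Numbers of pixels, bands and endmembers |
| $n,\ r$ | $N-K$ and $L-K$ |
| $\mathbf m_l$ | Row $l$ of the $L\times K$ endmember matrix $M$, called a band |
| $\mathbf a_i,\ \mu_i$ | Abundance vector and scaling factor of pixel $i$ |
| $\mathbf x,\ s$ | $\mathbf m\odot\mathbf a$ and $\sum_jx_j$, for the band and pixel at hand |
| $P(\mathbf x)$ | $\sum_{j<k}x_jx_k$ |
| $\mathbf e_j,\ \mathbf 1$ | Coordinate vector and all-ones vector |

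## II. Related Work

### A. Scale Variability and Nonlinear Mixing

Perspective projection is reviewed in [2] and optimized in [1]. Haijen et al. [4] estimate pixel and endmember scales jointly within a linear model. Yang et al. [7] study identifiability under a different, band-wise nonlinearity.

The closest result is due to Deville [5], who showed that bilinear mixing can make a factorization essentially unique. His model has free mixing coefficients and can therefore absorb pixel scales. As discussed in [6, Sec. 1.2], the result needs data of rank $K(K+1)/2$ and on the order of $K^4$ bands. Kervazo et al. [6] weaken these requirements and obtain robust algorithms by assuming pure pixels. We use the relations among the Fan coefficients instead. They allow as few as $K+1$ bands without pure pixels.

### B. Algebraic Methods for Identifiability

Testing identifiability through a Jacobian follows rigidity theory [8]. Computing its rank at degenerate configurations is standard in polynomial interpolation [9]. The use of one extra generic observation to pass from finiteness to uniqueness appears in [10], [11]. Appendix C adapts the stationarity idea of Ådlandsvik [12].

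General results such as [10] require independently chosen generic measurements. The entries of an image share their bands and pixels, so those results do not give our threshold. We obtain it with the help of a cycle decomposition theorem of Bryant et al. [13].

## III. Methodology

### A. Problem Setup

We use the model of the nonlinear experiment in [1]:

$$
Y_{li}=\mu_i\left[\mathbf m_l^T\mathbf a_i+\gamma P(\mathbf m_l\odot\mathbf a_i)\right].\tag{1}
$$

A *scene* is a tuple $(\gamma,M,A,\boldsymbol\mu)$ with $\gamma\ge0$, $M\ge0$, $\mathbf a_i\ge0$, $\mathbf 1^T\mathbf a_i=1$ and $\mu_i>0$. As in [1], the factors are normalized to have average $\langle\mu_i\rangle=1$. This loses no generality, because $(\gamma/c,cM,A,\boldsymbol\mu/c)$ gives the same image. Only $Y$ and $K$ are known.

### B. Motivation

With $\mathbf c_i=\mu_i\mathbf a_i$, the model reads

$$
Y_{li}=\mathbf m_l^T\mathbf c_i+\frac{\gamma}{\mu_i}P(\mathbf m_l\odot\mathbf c_i),\qquad \mu_i=\mathbf 1^T\mathbf c_i.\tag{2}
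$$

Divide the first endmember by $1+h$ and multiply every $c_{i1}$ by $1+h$. The products $\mathbf m_l\odot\mathbf c_i$ do not change, while

$$
\mu_i\longmapsto\mu_i(1+ha_{i1}).\tag{3}
$$

For $\gamma=0$ the image stays the same. This is the hyperplane ambiguity that [1] resolves statistically. For $\gamma>0$, the coefficient $\gamma/\mu_i$ records the scale. The question is whether it can be recovered when everything else is also unknown.

### C. Methodology Overview

For $L>K$, define

$$
N_*=\left\lceil\frac{KL}{L-K}\right\rceil .
$$

The conditions $L>K$ and $N\ge N_*$ together are equivalent to $NL\ge K(N+L)$. They are also equivalent to $n,r\ge1$ and $nr\ge K^2$.

**Theorem 1.** *Let $K\ge3$, $N\ge2$ and $\gamma>0$. For almost every $(M,A)$, the following hold for every $\boldsymbol\mu$ and the noise-free image (1).*

*(a) If $L\le K$ or $N<N_*$, there is a smooth curve of scenes through the true one along which $Y$ is constant and $\mu_1/\mu_2$ is not.*

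*(b) If $L>K$ and $N\ge N_*$, finitely many scenes produce $Y$. Near the true scene, the map from scenes to images has a Lipschitz inverse on its range.*

*(c) If $L>K$ and $N>N_*$, the scene is unique up to relabeling the endmembers.*

The scaling field may be spatially correlated or depend on the abundances in any way. The proof has three steps:

1. **Cone geometry.** The pixels lie on a curved cone, and this cone determines the endmembers.
2. **Degrees of freedom.** The Jacobian is injective as soon as the image has as many entries as the scene has parameters.
3. **Lower bound.** With fewer entries, some remaining degree of freedom changes the scale ratios.

### D. Reduction to Quadratic Forms

Replace $M$ by $\gamma M$ and $\boldsymbol\mu$ by $\boldsymbol\mu/\gamma$. This sets $\gamma=1$ and removes the constraint on the average. The change is invertible, since the new average is $1/\gamma$. We use this normalization in all proofs, except in Section IV-C.

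With $\mathbf b_i=\sqrt{\mu_i}\,\mathbf a_i$, we have $Y_{li}=Q(\mathbf m_l,\mathbf b_i)$, where

$$
Q(\mathbf m,\mathbf b)=(\mathbf 1^T\mathbf b)(\mathbf m^T\mathbf b)+P(\mathbf m\odot\mathbf b).\tag{4}
$$

The coefficients of $Q(\cdot,\mathbf b)$ are $(\mathbf 1^T\mathbf b)b_j$ and $b_jb_k$ for $j<k$. They form a basis of the quadratic forms in $\mathbf b$. Hence $Q(\cdot,\mathbf b)$ determines $\mathbf b$ up to sign, and the forms $Q(\mathbf m,\cdot)$ span a space of dimension $D=K(K+1)/2$.

We allow complex parameters. A tuple is *generic over* a field if its coordinates are algebraically independent over that field. The default field is $\mathbb Q$. Almost every $(M,A)$ is generic, using $K-1$ coordinates for each abundance vector.

Rescaling a column of $Y$ rescales the corresponding factor in every solution. It therefore suffices to prove Theorem 1 for one $\boldsymbol\mu$, and we take $(M,B)$ generic, where $B=(\mathbf b_i)$. Then $Y$ has rank $\min(N,L,D)$. In parts (b) and (c) this exceeds $K$, which excludes competing scenes with $\gamma=0$.

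### E. Recovering the Scene from the Cone

Let $q_M(\mathbf b)=(Q(\mathbf m_l,\mathbf b))_{l\le L}$, and let $\mathcal W_M$ be the Zariski closure of its image. Appendix A proves the following.

**Lemma 1.** *Let $L>K\ge3$ and let $M$ be generic. Then $\dim\mathcal W_M=K$. If $\mathbf b$ is generic over $\mathbb Q(M)$, then $q_M(\mathbf b')=q_M(\mathbf b)$ implies $\mathbf b'=\pm\mathbf b$. If $\mathcal W_{M'}=\mathcal W_M$, then $M'$ is a column permutation of $M$.*

Call $(N,L)$ *rigid* if the Jacobian of $(M,B)\mapsto Y$ is injective at generic points. In characteristic zero this is equivalent to finiteness of the generic fibers. It is also equivalent to $\mathbb Q(Y)$ having transcendence degree $K(N+L)$.

**Lemma 2.** *Let $L>K\ge3$. If $N>KL$, or if $(N-1,L)$ is rigid, then a generic $(M,B)$ is determined by $Y$, up to relabeling and the signs of the $\mathbf b_i$.*

*Proof.* Let $(M',B')$ give the same image, and put $\mathbb F=\mathbb Q(M,M')$. We first show that some $\mathbf b_i$ is generic over $\mathbb F$.

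If $N>KL$, the transcendence degree of $B$ over $\mathbb F$ is at least $NK-KL>N(K-1)$. This proves the claim.

If $(N-1,L)$ is rigid, the first $N-1$ columns of $Y$ have transcendence degree $K(N-1+L)$. They are polynomials in exactly that many primed parameters. Thus $M'$ is algebraic over those columns, and $\mathbf b_N$ is generic over $\mathbb F$.

For such an $i$, the point $q_M(\mathbf b_i)$ lies in $\mathcal W_{M'}$, which is defined over $\mathbb F$. Hence $\mathcal W_M\subseteq\mathcal W_{M'}$. The latter cone is irreducible of dimension at most $K$, so the two are equal. Lemma 1 now identifies $M'$ and then every $\mathbf b'_i$. ∎

### F. Degrees of Freedom in the Scene

Perturb $\mathbf m_l$ in the direction $X_l$ and $\mathbf c_i$ in the direction $\mu_iZ_i$. The first-order change of $\log\mu_i$ is $\eta_i=\mathbf 1^TZ_i$. By (2), the entry $(l,i)$ is stationary exactly when

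$$
\sum_j(a_jX_j+m_jZ_j)(1+s-x_j)=\eta\,P(\mathbf x).\tag{5}
$$

Here the band and pixel indices are suppressed. A solution of all $NL$ equations is called a *flex*. Flexes form the kernel of the Jacobian, so their dimension is at least

$$
K(N+L)-NL=K^2-nr.\tag{6}
$$

At a generic scene, $K$ bands determine each $Z_i$ from the $X_l$. Indeed, the coefficient matrix is the identity at the bands $\mathbf e_1,\dots,\mathbf e_K$. Likewise, $K$ pixels determine each $X_l$ from the $Z_i$. Rigidity is therefore preserved when bands or pixels are added.

For $L>K$, Lemma 2 gives rigidity for large $N$. It follows that

$$
\text{an added generic pixel strictly reduces any nonzero space of flexes.}\tag{7}
$$

Otherwise a nonzero flex would extend over every generic added pixel, and hence over any number of them.

**Lemma 3.** *Let $K\ge3$ and $n,r\ge1$.*

*(i) If $nr\ge K^2$, then $(N,L)$ is rigid.*

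*(ii) If $\min(n,r)<K$ and $nr\ge K(K-1)$, a generic scene has no nonzero flex with all $\eta_i=0$.*

The proof is in Appendices B–E. Part (i) gives Theorem 1(b), since an immersion has a locally Lipschitz inverse. Together with Lemma 2, it gives Theorem 1(c).

### G. Lower Bound for the Scaling Factors

The count (6) alone does not prove Theorem 1(a), because a flex might change only endmembers and abundances. We need a flex with $\eta_1\ne\eta_2$. It can then be taken real, and the constant rank theorem gives the required curve. Generic endmembers and abundances are strictly positive, so a short piece of the curve is admissible.

By symmetry among generic pixels, it suffices to find a flex whose $\eta_i$ are not all equal. We may also enlarge the image, since a flex with $\eta_1\ne\eta_2$ restricts to any subimage containing pixels 1 and 2.

*Case $N\le K$.* Enlarge to $N=K$. The $Z_i$ can then be chosen freely.

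*Case $L\le K$.* Enlarge to $L=K$. Choose $X_1=\mathbf e_1$ in the first band and $X_l=0$ in the others, and solve for the $Z_i$. At $M=I$ this gives $\eta_i=-a_{i1}$. Hence $\eta_1-\eta_2$ is a nonzero rational function of the scene.

*Case $n,r\ge1$ and $nr<K^2$.* Put $\rho=\min(n,r)\le K-1$. Increase the other number to the largest $t$ with $\rho t<K^2$. Then $\rho t\ge K(K-1)$.

Suppose every flex has constant $\eta_i$. By Lemma 3(ii), the flexes have dimension at most one. By (6), their dimension is exactly one and $\rho t=K^2-1$.

Reduce $t$ by one, deleting a band or a pixel. Since $\rho(t-1)\ge K(K-1)$, Lemma 3(ii) still applies. The flexes of the smaller scene with constant $\eta_i$ thus form one line, spanned by the restriction of our flex.

This line does not depend on the deleted band or pixel. It therefore extends over every generic replacement, and so over any number of them. This contradicts Lemma 3(i) and completes the proof of Theorem 1. ∎

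## IV. Consequences for Scale Correction

### A. Benchmark Dimensions

Table II evaluates the threshold. It describes generic scenes of the stated dimensions that obey (1). It does not report experiments on the datasets.

**Table II. Number of pixels required**

| Dimensions | $K$ | $L$ | Scale not identifiable | Finitely many scenes | Unique scene |
|---|---|---|---|---|---|
| Synthetic data of [1] | 5 | 431 | $2\le N\le5$ | $N\ge6$ | $N\ge7$ |
| Samson | 3 | 156 | $2\le N\le3$ | $N\ge4$ | $N\ge5$ |
| Ten-band sensor | 5 | 10 | $2\le N\le9$ | $N\ge10$ | $N\ge11$ |
| Six-band sensor | 5 | 6 | $2\le N\le29$ | $N\ge30$ | $N\ge31$ |

### B. Comparison with Perspective Projection

A perspective projection returns $\widehat\mu_i=\mathbf w^T\mathbf y_i$, where $\mathbf y_i$ is the observed pixel. This is so whatever normal and linear dimensionality reduction it uses.

**Proposition 1.** *Let $\gamma>0$, $L<D$ and $N>L$. For generic $(M,A)$ and any $\boldsymbol\mu$, no vector $\mathbf w$ satisfies $\mathbf w^T\mathbf y_i=\mu_i$ for all $i$.*

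*Proof.* The forms $Q(\mathbf m,\cdot)$ span $D$ dimensions. Hence $(\mathbf 1^T\mathbf b)^2$ and $L$ generic members of this family are linearly independent. They remain independent when evaluated in $L+1$ generic directions. Finally, $\mu_i=(\mathbf 1^T\mathbf b_i)^2$. ∎

Thus, for $K<L<D$ and enough pixels, exact correction is possible but no hyperplane achieves it.

### C. Noise Robustness

Recovery cannot remain uniformly stable as $\gamma\to0$.

**Proposition 2.** *Let a scene have $\gamma>0$ and reflectances at most one. Add independent $\mathcal N(0,\tau^2)$ noise to (1), with $\tau>0$, and put*

$$
h=\min\left\{1,\frac{2\tau}{\gamma\sqrt L\,\|\boldsymbol\mu\|_2}\right\}.
$$

*Every estimator of $\log(\mu_1/\mu_2)$ has error at least $h|a_{11}-a_{21}|/4$ with probability at least $0.3$, at this scene or at its renormalized transform (3).*

*Proof.* Since $P(\mathbf x)\le1/2$, the transform changes $Y_{li}$ by at most $\gamma\mu_ih/2$. The two images are within Frobenius distance $\tau$, so the noisy laws have total variation distance below $0.4$. The two values of $\log(\mu_1/\mu_2)$ differ by at least $h|a_{11}-a_{21}|/2$. The two-point testing bound gives the claim. ∎

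## V. Discussion

Under (1), the nonlinearity supplies the information that [1] obtains from an assumption on the illumination. In return, the mixing law must hold exactly, with one coefficient $\gamma$ for the whole image. If each pixel had its own free coefficient, (2) shows that the ambiguity (3) would return. By Proposition 2, assumptions on the illumination are also still needed when the nonlinearity is very weak relative to the noise.

The condition $K\ge3$ cannot be dropped. For $K=2$ and $L=3$, the cone lies over a plane conic. A conic has five parameters and $M$ has six, so part (b) fails. We have not determined when the finite set of solutions at $N=N_*$ reduces to a single scene up to relabeling.

## VI. Conclusion

For generic noise-free Fan-type mixtures of at least three endmembers, the relative scaling factors are locally identifiable exactly when $1/N+1/L\le1/K$. One additional pixel determines them globally under any positive illumination. An efficient algorithm near this threshold, with a matching noise analysis, remains to be found.

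## Appendix

Throughout, we use the fact that a nonzero minor stays nonzero under small perturbations. A linear system has only the zero solution at generic parameters if this holds at special parameters. It also suffices that this holds in a limit taken after invertible changes of equations and unknowns. The pure pixels and sparse bands below serve only as such witnesses.

### A. Proof of Lemma 1

*The parametrization.* For $\mathbf b\ne0$, the polynomial $Q(\cdot,\mathbf b)$ is nonzero. Each further generic band therefore cuts every component of the common projective zero set of the preceding bands. Thus $K$ bands have no common nonzero zero. They define a finite map, and $\dim\mathcal W_M=K$.

Suppose $q_M(\mathbf b')=q_M(\mathbf b)$, with $\mathbf b$ generic over $\mathbb Q(M)$. Then $\mathbf b'$ is algebraic over $\mathbb Q(\mathbf b,\mathbf m_1,\dots,\mathbf m_K)$. So $\mathbf m_{K+1}$ is generic over $\mathbb Q(\mathbf b,\mathbf b')$. It follows that $Q(\cdot,\mathbf b')=Q(\cdot,\mathbf b)$, and $\mathbf b'=\pm\mathbf b$.

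Consequently, $q_M$ maps $\mathbb P^{K-1}$ finitely and birationally onto $\mathbb P\mathcal W_M$. It is the normalization of that variety.

*Generic $M'$.* Suppose $\mathcal W_{M'}=\mathcal W_M$ and $M'$ is also generic. The two normalizations differ by an automorphism of $\mathbb P^{K-1}$. After absorbing a constant, $q_{M'}=q_M\circ T$ for an invertible matrix $T$ with columns $\mathbf t_j$.

Since $Q(\mathbf m,\mathbf e_j)=m_j$ and $Q(\mathbf m,\mathbf e_j-\mathbf e_k)=-m_jm_k$, every band of $M$ satisfies

$$
Q(\mathbf m,\mathbf t_j-\mathbf t_k)+Q(\mathbf m,\mathbf t_j)Q(\mathbf m,\mathbf t_k)=0,\qquad j<k.\tag{8}
$$

We claim that $T$ is an isolated solution of (8) for the first $K$ bands. Substitute $T(I+u)$ for $T$. The linearized equations in $u$ are those of (8) at the identity, for $K$ generic bands of $M'$. Their cubic part in $\mathbf m$ is

$$
m_jm_k\,[\psi_j(\mathbf m)+\psi_k(\mathbf m)],\qquad \psi_j(\mathbf m)=\sum_{p\ne j}u_{pj}m_p .
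$$

Send $K-1$ bands to infinity in generic directions. Since $K\ge3$, every $\psi_j$ vanishes in all these directions, so $u$ is diagonal. For diagonal $u$, the linearized equation is

$$
(u_{jj}-u_{kk})(m_j-m_k)+(u_{jj}+u_{kk})m_jm_k=0.
$$

Taking the remaining band to be $\mathbf 1$ gives $u=0$, which proves the claim.

Thus $T$ is algebraic over the first $K$ bands, and $\mathbf m_{K+1}$ is generic over $\mathbb Q(T)$. Equation (8) is therefore an identity in $\mathbf m$.

Its two factors are nonzero polynomials without constant term, and their product has degree at most two. Both must be linear. Hence each $\mathbf t_j$ has one nonzero entry, and after relabeling $\mathbf t_j=\beta_j\mathbf e_j$. Now (8) reads

$$
(\beta_j-\beta_k)(\beta_jm_j-\beta_km_k)+(\beta_j^2\beta_k^2-\beta_j\beta_k)m_jm_k=0.
$$

So $T=\pm I$ and $M'=M$.

*Nongeneric $M'$.* In this case $M$ is not algebraic over $\mathbb Q(M')$. It has infinitely many conjugates under automorphisms of $\mathbb C$ that fix $M'$. All are generic and have the cone $\mathcal W_{M'}$. This contradicts the preceding case. ∎

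### B. Support Patterns and Coordinates

We use [13, Thm. 1.1] with edge multiplicity two. The complete multigraph $2K_K$ decomposes into cycles of lengths $s_1,\dots,s_t$ if and only if

$$
2\le s_i\le K,\qquad \sum_is_i=K(K-1),\qquad \max_is_i+t-2\le\binom K2 .
$$

**Lemma 4.** *Let $s_1,\dots,s_t\in\{2,\dots,K\}$ sum to $K(K-1)$, with the two largest differing by at most one. There are sets $J_i\subseteq\{1,\dots,K\}$ of these sizes with the following property. Each $k$ lies in exactly $K-1$ sets, and generic vectors supported on those sets are independent after coordinate $k$ is deleted.*

*If one element is removed from one set of size at least three, this independence persists for the sets that still contain $k$.*

*Proof.* The last condition of [13] is equivalent to $2\max(s_i-2)\le\sum(s_i-2)$. It holds because the right side is even and at least $2\max(s_i-2)-1$. Let $J_i$ be the vertex sets of the cycles.

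Fix $k$, and join each cycle through $k$ to the two neighbors of $k$ on that cycle. This gives a 2-regular bipartite multigraph between $K-1$ cycles and the other $K-1$ vertices. It is a union of two perfect matchings. Either matching supplies a nonzero monomial in the required determinant.

Removing an element other than $k$ invalidates at most one edge of this graph, so one matching survives. Removing $k$ just discards one vector. ∎

Call the first $K$ pixels and the first $K$ bands the *base*. For any $\mathbf d\in\mathbb C^K$, the left side of (5) is unchanged by

$$
X\mapsto X+\mathbf d\odot\mathbf m,\qquad Z\mapsto Z-\mathbf d\odot\mathbf a .
$$

Choose $\mathbf d$ so that the new $Z$ of base pixel $j$ has zero $j$th coordinate. Let $U$ have these $K$ vectors as its rows. Flexes then correspond bijectively to solutions of (5) in the new variables, with

$$
U_{jj}=0,\qquad \eta=\mathbf 1^TZ+\mathbf d^T\mathbf a.\tag{9}
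$$

The $K^2$ unknowns $(U,\mathbf d)$ determine all the others through the base equations.

For Lemma 3(i), it suffices to treat $r\le K$ and $n<K$. Every other case contains a subimage with $n=r=K$.

### C. Proof of Lemma 3(i) for $r\le K$

Take the base pixels to be $\mathbf e_1,\dots,\mathbf e_K$. Their equations give

$$
X_j=-(1+m_j)(U\mathbf m)_j .
$$

Take base bands $\mathbf e_k+\delta\mathbf g_k$, where $\mathbf g_k$ has zero $k$th coordinate. Take the other bands to be $\delta\varepsilon\mathbf w_l$, with $\mathbf w_1,\dots,\mathbf w_r$ generic. Replace $\mathbf d$ by $\mathbf d/\delta$ and let $\delta\to0$.

Put $\ell_k(\mathbf a)=\sum_{j\ne k}U_{jk}a_j$. The base bands give

$$
Z_k=(1+a_k)\ell_k(\mathbf a)+a_k(\mathbf d^T\mathbf a)(\mathbf g_k^T\mathbf a).\tag{10}
$$

After division by $\delta\varepsilon$, the remaining equations become

$$
\sum_kw_{lk}a_kh_k(\mathbf a)=\varepsilon(\mathbf d^T\mathbf a)P(\mathbf w_l\odot\mathbf a),\qquad l\le r,\tag{11}
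$$

where $h_k(\mathbf a)=\ell_k(\mathbf a)+(\mathbf d^T\mathbf a)(\mathbf g_k^T\mathbf a)$.

**Case $3\le r\le K$.** Put $t=\lfloor K(K-1)/r\rfloor+1$ and $q=tr-K(K-1)$. Then $1\le q\le r\le t$. Apply Lemma 4 with $q$ *short* sets of size $r-1$ and $t-q$ sets of size $r$. Place one generic pixel on each support.

For a short set $J$, the functions $w_k$ ($k\in J$) and $P(\mathbf w\odot\mathbf a)$ are $r$ independent functions of $\mathbf w$. For $\varepsilon\ne0$, equation (11) at that pixel is therefore equivalent to

$$
h_k(\mathbf a)=0\quad(k\in J),\qquad \mathbf d^T\mathbf a=0.
$$

Keep these equations, and let $\varepsilon\to0$ at all other pixels. Each set $J$ of size $r$ then also gives $h_k(\mathbf a)=0$ for $k\in J$.

Choose $\mathbf g_K=0$. Lemma 4 forces $h_K\equiv0$. For $k<K$, Lemma 4 lets us choose $\mathbf g_k$ with $\mathbf g_k^T\mathbf a=1$ at the $K-1$ pixels whose supports contain $k$. The equations at those pixels force

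$$
\ell_k(\mathbf a)=-\mathbf d^T\mathbf a+d_k(\mathbf 1-\mathbf g_k)^T\mathbf a ,
$$

because both sides omit $a_k$ and agree at those pixels. On $\mathbf 1^T\mathbf a=1$, this gives

$$
h_k(\mathbf a)=(d_k-\mathbf d^T\mathbf a)(1-\mathbf g_k^T\mathbf a).
$$

Now add a generic pixel with support $J\cup\{K\}$, where $K\notin J$ and $|J|\le r$. For $k\in J$, the second factor is nonzero at this pixel, since it equals one at $\mathbf e_k$. Hence $d_k=\mathbf d^T\mathbf a$ for $k\in J$. As $a_K\ne0$, it follows that $d_k=d_K$ for $k\in J$.

The $q$ short pixels are linearly independent by Hall's theorem. Indeed, their supports have size $r-1\ge q-1$, and the independence in Lemma 4 prevents $r$ of these supports from coinciding. These pixels lie outside $\mathbf 1^\perp$, so $K-q$ of the vectors $\mathbf e_k-\mathbf e_K$ complete them to a basis.

Thus $\lceil(K-q)/r\rceil$ added pixels force $\mathbf d=0$, and then $U=0$. The number of nonbase pixels used is

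$$
t+\lceil(K-q)/r\rceil=\lceil K^2/r\rceil\le n.
$$

**Case $r=1$.** With no pixels, the flexes have dimension $KL$. By (7), they vanish after $KL=K+K^2$ pixels.

**Case $r=2$.** Start with generic bands and generic base pixels. For $v=(U,\mathbf d)$, let $F_v(\mathbf a)\in\mathbb C^2$ be the residual in the two nonbase bands, after the base equations are solved. By (7), the map $v\mapsto F_v$ is injective.

Let $H_t$ consist of those $v$ for which $F_v$ vanishes at $t$ generic pixels. Suppose $H_n\ne0$. Since $2n\ge K^2$, some step $H_t\supseteq H_{t+1}$ with $t<n$ lowers the dimension by at most one. The functions in $H_t$ then span one line $\Lambda$ over the field of rational functions of $\mathbf a$.

The nonzero space $H_{t+1}$ spans the same line. So $\Lambda$ is symmetric in the $t+1$ pixels and independent of the last one. It is therefore independent of all of them.

The fixed space $\{v:F_v\in\Lambda\}$ contains a nonzero element that vanishes at $n$ generic pixels. Its dimension is thus at least $n+1$.

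We have found an $(n+1)$-dimensional space of vectors $v$ whose functions are pointwise parallel. By compactness of the Grassmannian, such a space persists in the limit (11) with $\mathbf g_k=0$ and $\varepsilon=1$. In that limit,

$$
F_v=\sum_k\binom{w_{1k}}{w_{2k}}a_k\ell_k(\mathbf a)-(\mathbf d^T\mathbf a)\,\mathbf p(\mathbf a),\qquad p_l=P(\mathbf w_l\odot\mathbf a).
$$

View these as polynomials in $K-1$ affine coordinates. The leading forms of $p_1$ and $p_2$ are their restrictions to $\mathbf 1^\perp$. They are coprime for generic $\mathbf w_l$, because the forms $P(\mathbf w\odot\cdot)$ have no common nonzero zero in $\mathbf 1^\perp$.

The cubic part of $F_v$ vanishes exactly when $\mathbf d$ is a multiple of $\mathbf 1$. If $\mathbf d=0$ and $F_v=0$, the coefficients of $a_ja_k$ give $U=0$. Hence the limiting map $v\mapsto F_v$ has a kernel of dimension at most one.

Write the parallel functions as $f\mathbf u$, where $f$ is a polynomial and $\mathbf u$ is a fixed pair of coprime polynomials. There are three possibilities.

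- If some function is cubic, comparing leading forms gives $\deg\mathbf u\ge2$. Then every $f$ is affine.
- If none is cubic and $\mathbf u$ is nonconstant, every $f$ is again affine.
- If none is cubic and $\mathbf u$ is constant, every $f$ lies in the span of the $a_ja_k$ with $j<k$.

Affine functions have dimension $K\le\binom K2$. Including the kernel, our space has dimension at most $\binom K2+1\le K^2/2\le n$. This is a contradiction. ∎

### D. Proof of Lemma 3(i) for $n<K$

Take base pixels $\mathbf a^{(j)}=(1-\delta)\mathbf e_j+\delta\mathbf e_K$ for $j\le K-n$, and $\mathbf e_j$ for the remaining $j$. Keep the $n$ nonbase pixels generic. In place of $\mathbf d$, use their $n$ values $\eta_i$ and the unknowns

$$
\theta_j=\delta\,\mathbf d^T\mathbf a^{(j)},\qquad j\le K-n .
$$

By (9), this change is invertible. Put $\theta_j=0$ for $j>K-n$, and write $U=V+\boldsymbol\theta\mathbf e_K^T$. The matrix $V$ has zero diagonal. As $\delta\to0$, the base pixels give

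$$
X_j=-(1+m_j)(U\mathbf m)_j+\theta_jm_jm_K=-(U\mathbf m)_j-m_j(V\mathbf m)_j .
$$

Take base bands $\varepsilon\mathbf e_k$ and let $\varepsilon\to0$. They give $Z=U^T\mathbf a$. The remaining equations are

$$
\sum_{j,k}U_{jk}a_jm_k(x_j-x_k)-\sum_j(V\mathbf m)_jx_j(1+s-x_j)=\eta_iP(\mathbf x).
$$

Replace $V$ by $V/R$, and replace each nonbase band by $R\lambda_l\mathbf m_l$. Divide by $R^2\lambda_l^2$ and let $R\to\infty$. We obtain

$$
\sum_j\theta_ja_jm_K(x_j-x_K)-\lambda_l\sum_j(V\mathbf m)_jx_j(s-x_j)=\eta_iP(\mathbf x).\tag{12}
$$

The values $\lambda_l=0$ and $\lambda_l=\infty$ are available as further limits. Write $K(K-1)=tn+\rho$ with $0\le\rho<n$.

**Step 1: $t$ bands with $\lambda_l=\infty$.** Their equations are

$$
\sum_j(V\mathbf m)_jx_j(s-x_j)=\sum_{j<k}\big[(V\mathbf m)_j+(V\mathbf m)_k\big]x_jx_k=0.\tag{13}
$$

We choose these bands so that $\rho$ rows of $V$ are each confined to a line and all other rows vanish.

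*If $n=1$:* the monomial $m_jm_k^2$ occurs in (13) only with $V_{jk}$. The $K(K-1)$ coefficient functions of $\mathbf m$ are therefore independent, and $t$ generic bands give $V=0$.

*If $n=2$:* equation (13) is homogeneous in $\mathbf a$, so we may send the first coordinate of both pixels to infinity. A band with support $\{1,j,k\}$ then gives $\varphi_j(\mathbf m)=\varphi_k(\mathbf m)=0$, where $\varphi_j=(V\mathbf m)_1+(V\mathbf m)_j$.

Use every pair in $\{2,\dots,K\}$ once. Also use the $K-1$ edges of a cycle on this set, which is a doubled edge when $K=3$. This takes $\binom K2=t$ bands.

Each $j\ge2$ lies in $K$ of the supports. They have distinct representatives: $k$ for the first use of $\{j,k\}$, and $1$ and $j$ for the two cycle edges. Hence $\varphi_j\equiv0$. Its coefficient of $m_j$ is $V_{1j}$, so the first row vanishes, and then $V=0$.

*If $n\ge3$:* for a band with support $J$ of size $n$, the functions $x_j(s-x_j)$ with $j\in J$ are independent in $\mathbf a$. The $n$ pixels therefore give $(V\mathbf m)_j=0$ for all $j\in J$.

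If $\rho=0$, use $t$ sets of size $n$ from Lemma 4. If $\rho\ge2$, include one more set of size $\rho$ and discard it. If $\rho=1$, use $t-1$ sets of size $n$ and one of size $n+1$, and remove an element from the latter. In each case, $\rho$ rows receive $K-2$ independent equations and the others receive $K-1$.

**Step 2: one band with $\lambda_l=0$ and $m_K=0$.** Its other entries are generic. Since $K\ge3$, we have $P(\mathbf x)\ne0$, so all $n$ values $\eta_i$ vanish.

**Step 3: the remaining $\rho+K-n$ unknowns.** With the $\eta_i$ eliminated, consider a band with $\lambda_l=0$. Divide (12) by $m_K$ and let $m_K\to0$. This gives

$$
\sum_j\theta_jm_ja_j^2=0 .
$$

By choosing its support, one such band eliminates any chosen set of at most $n$ of the $\theta_j$. Use these bands until at most $n$ unknowns remain in total.

Finish with one generic band with $\lambda_l=1$. The quadratics $x_j(s-x_j)$ are independent and contain no squares. Each $a_j(x_j-x_K)$ contains its own square $a_j^2$. The remaining unknowns thus multiply independent functions of $\mathbf a$, and the $n$ generic pixels force them to vanish.

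The number of nonbase bands used is

$$
t+1+\left\lceil\frac{\rho+K-n}{n}\right\rceil=\left\lceil\frac{K^2}{n}\right\rceil\le r.\qquad∎
$$

### E. Proof of Lemma 3(ii)

Impose $\eta=0$ at every pixel, and take pure base pixels. Then (9) gives $\mathbf d=-U\mathbf 1$, so it suffices to force $U=0$.

If $n<K$, the limits of Appendix D give (13) with $V=U$. Step 1 uses $t$ bands, and one more generic band suffices if $\rho>0$. The total is $\lceil K(K-1)/n\rceil\le r$.

If $r<K$, take base bands $\mathbf e_k$ and let the other bands tend to zero in generic directions $\mathbf w_l$. As in Appendix C, $Z_k=(1+a_k)\ell_k(\mathbf a)$ and

$$
\sum_kw_{lk}a_k\ell_k(\mathbf a)=0,\qquad l\le r.
$$

The condition $\eta=0$ adds the equation $\sum_ka_k\ell_k(\mathbf a)=0$. A pixel with support $J$ of size at most $r+1$ therefore gives $\ell_k(\mathbf a)=0$ for all $k\in J$.

Apply Lemma 4 with $\lceil K(K-1)/(r+1)\rceil\le n$ sets whose sizes differ by at most one. These sizes lie between $2$ and $r+1$. Every $\ell_k$ vanishes, so $U=0$. ∎

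## References

[1] P. Sumanasekara, A. Ratnayake, B. Wijenayake, K. Ratnayake, R. Godaliyadda, P. Ekanayake, and V. Herath, "Preprocessing algorithm leveraging geometric modeling for scale correction in hyperspectral images for improved unmixing performance," arXiv:2508.08431, 2025.

[2] J. M. Bioucas-Dias et al., "Hyperspectral unmixing overview: Geometrical, statistical, and sparse regression-based approaches," *IEEE J. Sel. Topics Appl. Earth Observ. Remote Sens.*, vol. 5, 2012.

[3] W. Fan, B. Hu, J. Miller, and M. Li, "Comparative study between a new nonlinear model and common linear model for analysing laboratory simulated-forest hyperspectral data," *Int. J. Remote Sens.*, vol. 30, 2009.

[4] X. Haijen, B. Koirala, X. Tao, and P. Scheunders, "A two-step linear mixing model for unmixing under hyperspectral variability," arXiv:2502.17212, 2025.

[5] Y. Deville, "From separability/identifiability properties of bilinear and linear-quadratic mixture matrix factorization to factorization algorithms," *Digit. Signal Process.*, vol. 87, 2019.

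[6] C. Kervazo, N. Gillis, and N. Dobigeon, "Provably robust blind source separation of linear-quadratic near-separable mixtures," *SIAM J. Imaging Sci.*, vol. 14, 2021.

[7] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," arXiv:1901.01568, 2019.

[8] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[9] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.

[10] F. Gesmundo, A. Grosdos, and A. Uschmajew, "Identifiability through special linear measurements," arXiv:2505.24328, 2025.

[11] A. Casarotti and M. Mella, "From non-defectivity to identifiability," *J. Eur. Math. Soc.*, vol. 25, 2023.

[12] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.*, vol. 61, 1987.

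[13] D. Bryant, D. Horsley, B. Maenhaut, and B. R. Smith, "Decompositions of complete multigraphs into cycles of varying lengths," *J. Combin. Theory Ser. B*, vol. 129, 2018; arXiv:1508.00645.
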